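# Sharp Bounds on the Number of Sub-Populations in a Mean Field Trading Game with Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear-quadratic trading game of Casgrain and Jaimungal, $K$ sub-populations filter a latent drift (alpha), and the equilibrium comes from a $K\times K$ Riccati equation. We determine, up to constant factors, how large $K$ must be to reproduce, within root-mean-square error $\epsilon$, the equilibrium price of a population with arbitrarily many types. We fix the horizon, the permanent impact, a lower bound on transaction costs and a bound on mean inventories, and agents filter the un-impacted price. With $L=\log(1/\epsilon)$, the worst-case answer is $L^3/\log L$ for latent alpha and $L^2$ for deterministic alpha. If inventory penalties are bounded relative to transaction costs, the orders are $L^2/\log L$ and $L/\log L$. Each lower bound holds in a single Brownian market with constant drift. We also consider the open-loop $N$-player game in which agents respond to the mean field of a $K$-type model. There, $K$ of order $\log^3N/\log\log N$ gives Nash error $O(N^{-2})$, while a small enough multiple of this number can leave an error of $N^{-1/2}$.

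## 1 Introduction

Traders differ in their costs, their tolerance for inventory and their need to finish the day flat. A tractable model replaces this variety by a few representative groups. The number of groups determines the size of the equations that each agent must solve, and it also limits which markets the model can describe.

Mean field games (MFGs) were introduced in [8, 10]. Cardaliaguet and Lehalle [3] apply them to optimal execution, and treat a continuum of preferences when permanent impact is small. Casgrain and Jaimungal [4] add a latent alpha and solve the game in closed form for $K$ sub-populations. Their $\epsilon$-Nash analysis, like that of the sequel [5], keeps $K$ fixed as the number of players grows.

The closest work on choosing $K$ groups similar agents together. Cont and Hu [6] bound the resulting error in general discrete-time games and relate the best partition to $K$-means clustering. In a communication network model, Sun et al. [14] balance discretization and sampling errors and obtain a number of types that is a power of $N$. These works optimize upper bounds for a particular construction.

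For the model of [4], we find the optimal order over all choices of sub-populations. Under the normalization of Section 2, the number needed for price accuracy $\epsilon$ has order $d(\log\frac1\epsilon)$, with $d$ given in Table 1.

| $d(n)$ | bounded urgencies | unrestricted urgencies |
|---|---|---|
| deterministic alpha | $n/\log n$ | $n^2$ |
| latent alpha | $n^2/\log n$ | $n^3/\log n$ |

*Table 1. The four regimes. Urgencies measure inventory penalties relative to transaction costs.*

Thus the solution of [4] can serve a population in which every trader is different, using a Riccati equation of polylogarithmic size. The lower bounds show that the order of this size cannot be reduced. They also show that learning the alpha makes strictly more of the population's heterogeneity visible in the price.

Several of our tools are classical. Moment matching is standard for mixture models [7], and Ma, Wu and Yang [11] obtain the sharp order $L/\log L$ for Gaussian mixtures with compactly supported mixing laws. The order $L^2$ is familiar from approximation by exponential sums [2]. These results anticipate the first row of Table 1. Lower bounds by comparison of metric entropies go back to [9], and the Mellin analysis of exponential kernels appears in [12]. Our main contributions are the second row and the passage from linear responses to the nonlinear equilibrium map, at any level of permanent impact.

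Section 2 describes the model. Section 3 solves it with estimates that do not depend on $K$. Section 4 states the upper and lower bounds, Section 5 treats the finite game, and Section 6 concludes. Proofs are in the appendices.

## 2 Model Setup

### 2.1 The Market and the Agents' Information

Trading takes place on $[0,1]$. For a process or deterministic function $X$, write
$$\|X\|^2=\mathbb E\int_0^1X_t^2\,dt,\qquad \|X\|_*^2=\|X\|^2+\mathbb EX_1^2 .$$
The $L^1[0,1]$ norm is $\|\cdot\|_1$, and a dot denotes the derivative in $t$.

A *market* is an un-impacted price $F_t=S_0+\int_0^tA_u\,du+M_t$, where $\|A\|<\infty$ and $M$ is a square-integrable martingale. Let $(\mathcal F_t)$ be the augmented filtration of $F$. Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\widehat A_t=\mathbb E_tA_t$. If the average trading rate is $\bar\nu$, the midprice is
$$S_t=F_t+\lambda\int_0^t\bar\nu_u\,du,\qquad\lambda>0.$$

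In [4], agents observe $S$ and recover $F$ by subtracting the mean-field impact. We take the filtration of $F$ as given, so that different populations are compared under the same information.

### 2.2 The Agent's Optimization Problem

An agent has a square-integrable initial inventory $q_0$, independent of the market, with mean $m$. It chooses a square-integrable rate $\nu=\dot q$ adapted to $\mathcal F_t\vee\sigma(q_0)$. Up to a constant, its objective in [4, Section 3.2] is
$$\mathbb E\Big[\int_0^1\big(q_tb_t-a\nu_t^2-\phi q_t^2\big)dt-\Psi q_1^2\Big],\qquad b=\widehat A+\lambda\bar\nu, \tag{2.1}$$
where $a>0$ and $\phi,\Psi\ge0$. Its *type* is $\theta=(w,\gamma,\beta,m)$, with
$$w=\frac1{2a},\qquad\gamma=\sqrt{\phi/a},\qquad\beta=\Psi/a .$$
We call $\gamma$ and $\beta$ the *urgencies*. All types satisfy $w\le1$ and $|m|\le1$. Any fixed horizon, positive lower bound on $a$ and bound on $|m|$ reduce to this case by a change of units.

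A *crowd* is a probability measure $\mu=\sum_kp_k\delta_{\theta_k}$ on finitely many types, and $|\mu|$ is its number of types. An *equilibrium* is a square-integrable $(\mathcal F_t)$-adapted $\bar\nu$ that equals the optimal rate averaged over types and initial inventories.

### 2.3 The Four Regimes

In the *bounded* regimes, $\gamma,\beta\le\bar\gamma$ for a fixed $\bar\gamma>0$. The *unrestricted* regimes impose no such bound. The *deterministic* regimes allow every market with deterministic $A$, and the *latent* regimes allow every market.

The lower bounds use only the *test market*
$$F_t=S_0+\Theta t+W_t, \tag{2.2}$$
where $W$ is a Brownian motion. In the deterministic regimes $\Theta=1$. In the latent regimes $\Theta$ is standard normal and independent of $W$.

Positive constants $C,c,\epsilon_0,N_0$ depend only on $\lambda$ and, in the bounded regimes, on $\bar\gamma$.

## 3 Solving the Mean-Field Game Uniformly in $K$

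### 3.1 The Agent's Optimal Control

For a given type, set $\operatorname{sh}(\tau)=\sinh(\gamma\tau)/\gamma$, read as $\tau$ when $\gamma=0$. Define
$$v(\tau)=\cosh\gamma\tau+\beta\operatorname{sh}(\tau),\qquad g_\theta(t)=\frac{v(1-t)}{v(1)} .$$
The following formula is standard; compare [1, 4].

**Lemma 3.1.** *For a square-integrable $(\mathcal F_t)$-adapted $b$, the unique maximizer of (2.1) has inventory*
$$q_t=q_0\,g_\theta(t)+w\int_0^t\frac{v(1-t)}{v(1-r)^2}\,\mathbb E_r\Big[\int_r^1v(1-u)\,b_u\,du\Big]dr. \tag{3.1}$$
*An admissible change from $q$ to $q+\zeta$ lowers (2.1) by $a\|\dot\zeta\|^2+\phi\|\zeta\|^2+\Psi\,\mathbb E\zeta_1^2$.*

*Proof.* See Appendix A.1.

### 3.2 The Mean-Field Equilibrium

The response to information arriving at time $s$ is described by the symmetric kernel
$$G^s_\theta(t,u)=\frac{\operatorname{sh}(t-s)\,v(1-u)}{v(1-s)},\qquad s\le t\le u\le1, \tag{3.2}$$
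set to zero outside $[s,1]^2$. It is the Green function of $-\ddot z+\gamma^2z$ with $z(s)=0$ and $\dot z(1)+\beta z(1)=0$. We identify kernels with operators on $L^2[0,1]$. For a crowd, put
$$G^s_\mu=\sum_kp_kw_kG^s_{\theta_k},\qquad J^s_\mu=\partial_tG^s_\mu,\qquad Y_\mu=\sum_kp_km_k(g_{\theta_k}-1).$$

Let $(B^s)$ be a norm-continuous family of operators on $L^2[0,1]$. It acts on processes, viewed as elements of $L^2[0,1]\otimes L^2(\mathcal F_1)$, through
$$[B]=\lim\Big(B^0\otimes\mathbb E_0+\sum_{i\ge1}B^{s_i}\otimes(\mathbb E_{s_i}-\mathbb E_{s_{i-1}})\Big),$$
where the mesh of the partition $(s_i)$ of $[0,1]$ tends to zero. The projections are mutually orthogonal and sum to the identity. Hence the limit exists in operator norm, and
$$\|[B]\|\le\sup_s\|B^s\|,\qquad[B][B']=[BB'],\qquad[I]=I.$$
For deterministic $f$ we have $[B]f=B^0f$.

**Proposition 3.2.** *For every crowd and every $s$, the operator $I-\lambda J^s_\mu$ is invertible, and its inverse is bounded by $C$ in both the $L^1$ and $L^2$ norms. Put $Z^s_\mu=(I-\lambda J^s_\mu)^{-1}J^s_\mu$. In every market, the unique equilibrium is*
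$$\bar\nu^\mu=\dot Y_\mu+[Z_\mu]\big(\widehat A+\lambda\dot Y_\mu\big). \tag{3.3}$$

*Proof.* See Appendix A.3.

Existence and uniqueness are stated in [4]. The argument in its Appendix B.1 infers the sign of the symmetric part of a matrix from its eigenvalues, which is not valid in general. We also need a bound independent of $K$, so we give a separate proof.

Write $S^\mu$ for the equilibrium midprice. For two crowds, let $\delta_s=\sup_{t,u}|G^s_\mu-G^s_{\tilde\mu}|$.

**Proposition 3.3.** *With $\delta=\sup_s\delta_s$, or with $\delta=\delta_0$ if $A$ is deterministic,*
$$\|S^\mu-S^{\tilde\mu}\|_*\le C(1+\|A\|)\,\delta^{1/2}+C\|Y_\mu-Y_{\tilde\mu}\|_* .$$

*Proof.* See Appendix A.4.

## 4 The Number of Sub-Populations

Fix one of the four regimes and its function $d$ from Table 1. Let $0<\epsilon<\epsilon_0$ and $L=\log(1/\epsilon)$.

### 4.1 Reducing a Crowd

**Theorem 4.1.** *For every crowd $\mu$ of the regime, there is a crowd $\tilde\mu$, supported on at most $C\,d(L)$ of the types of $\mu$, such that*
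$$\|S^\mu-S^{\tilde\mu}\|_*\le\epsilon\,(1+\|A\|)$$
*in all markets of the regime simultaneously.*

*Proof.* See Appendix B.

### 4.2 Showing the Reduction is Optimal

**Theorem 4.2.** *There are $D\le C\,d(L)$ explicit pairs of positive urgencies, allowed in the regime, with the following property. Give all of them $m=0$ and a common $w$ drawn uniformly from $[\frac12,1]$. Independently, draw their proportions uniformly from the simplex. With probability at least $9/10$, the resulting crowd $\mu$ satisfies*
$$\|S^\mu-S^{\tilde\mu}\|_*>\epsilon\qquad\text{for every crowd }\tilde\mu\text{ with }|\tilde\mu|\le c\,d(L)$$
*in the test market (2.2).*

*Proof.* See Appendix C.4.

The competitor $\tilde\mu$ may be tailored to the market and may use any urgencies. The proof also bounds the number of bits required by any description of the price, whether or not it uses sub-populations.

**Corollary 4.3.** *In the test market, let $\mathcal N(\epsilon)$ be the least number of $\|\cdot\|_*$-balls of radius $\epsilon$ that cover the equilibrium prices of all crowds of the regime. Then*
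$$c\,L\,d(L)\le\log\mathcal N(\epsilon)\le C\,L\,d(L).$$

*Proof.* See Appendix C.4.

### 4.3 Interpreting the Rates

Informally, unrestricted values of $\gamma$ occupy about $L$ relevant scales, and about $L$ moments can be resolved on each. With deterministic alpha only $G^0_\mu$ matters, and this count gives $L^2$. With latent alpha, every revision of the filter poses a new trading problem on the remaining horizon. Different horizons weigh the terminal penalty differently, which exposes a further factor of $L/\log L$ moments in the ratio $\beta/\gamma$.

## 5 The $\epsilon$-Nash Equilibrium Property

Consider $N$ agents with arbitrary types. Their initial inventories are independent of each other and of the market, with variances at most $1$. Each maximizes (2.1) with $\bar\nu$ replaced by $\frac1N\sum_i\nu^i$, over the controls of Section 2.2. As in the proof in [4, Appendix C], the game is open loop: a deviation leaves the other control processes unchanged.

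A crowd $\tilde\mu$ *generates* the profile in which each agent uses (3.1) with its own type and with $b=\widehat A+\lambda\bar\nu^{\tilde\mu}$. This is the fictitious mean field construction of [4, Section 4], except that the agents' types need not belong to the model. The *Nash error* of a profile is the supremum of the gains available to a single deviating agent.

**Theorem 5.1.** *Let $N\ge N_0$ and $K_N=\log^3N/\log\log N$.*

1. *For any $N$ types, some crowd with at most $CK_N$ types generates a profile with Nash error at most $C(1+\|A\|)^2N^{-2}$ in every market.*
2. *In the latent test market, there are $N$ agents with zero initial inventories for whom every crowd with at most $cK_N$ types generates a profile with Nash error at least $N^{-1/2}$.*

*Proof.* See Appendix D.

In particular, $K_N$ is the exact worst-case order needed for this construction to reach Nash error $o(1/N)$ when the number of true types is unrestricted.

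## 6 Conclusion

Under the normalization of Section 2, polylogarithmically many sub-populations reproduce the equilibrium price of any crowd. We have identified the optimal order in four regimes and shown that latent alpha strictly increases it. The results are asymptotic, and the constants have not been optimized. Natural next questions are the corresponding orders for the differing beliefs of [5], and for finite games in which a deviation also moves the other agents' filters.

## Appendix A. Proofs for Section 3 – The Equilibrium

### A.1 Proof of Lemma 3.1

Let $h(t)=v'(1-t)/v(1-t)$ and $\chi=\nu+hq$. Since $\dot h=h^2-\gamma^2$ and $h(1)=\beta$,
$$\int_0^1(a\nu^2+\phi q^2)\,dt+\Psi q_1^2=a\int_0^1\chi^2dt+a\,h(0)\,q_0^2 .$$
Moreover $q_t=q_0g_\theta(t)+\int_0^t\frac{v(1-t)}{v(1-r)}\chi_r\,dr$, so $\nu\mapsto\chi$ is a bijection of the admissible controls. By Fubini's theorem, (2.1) is a constant plus
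$$\mathbb E\int_0^1\Big(\chi_r\,\mathbb E_r\Big[\int_r^1\frac{v(1-u)}{v(1-r)}\,b_u\,du\Big]-a\chi_r^2\Big)dr .$$
Pointwise maximization gives (3.1). The last claim holds because (2.1) is quadratic and its first variation vanishes at the maximizer. ∎

### A.2 Kernel Estimates

**Lemma A.1.**

(a) *We have $0\le G^s_\theta\le\min(1-s,1/\gamma)$, $|\partial_tG^s_\theta|\le1$, $0\le g_\theta(t)\le1/\cosh\gamma t$ and $\|\dot Y_\mu\|_1\le1$.*

(b) *For deterministic $X\in H^1[0,1]$, we have $\|J^s_\mu\dot X\|\le2\|X\|_*$.*

(c) *We have $\|(J^s_\mu-J^s_{\tilde\mu})f\|\le2\delta_s^{1/2}\|f\|_1$.*

*Proof.* The functions $v$ and $v'$ are nonnegative and nondecreasing, and
$$v(\tau+x)=v(\tau)\cosh\gamma x+v'(\tau)\operatorname{sh}(x).$$
Applying this to the denominators of $G^s_\theta$ and $g_\theta$ gives the pointwise bounds in (a). The bound on $\dot Y_\mu$ follows because $g_\theta$ is monotone.

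For (b), multiply the equation for $z=G^s_\theta\dot X$ by $z$ and integrate. This gives
$$\|\dot z\|^2\le\int_s^1z\dot X\,dt=\int_s^1\dot z(t)\,(X_1-X_t)\,dt\le2\|\dot z\|\,\|X\|_* .$$
Now average over types.

For (c), fix $u$. The function $\partial_tG^s_\theta(\cdot,u)$ is nonnegative and nondecreasing on $(s,u)$, drops by $1$ at $u$, and is nonpositive and nondecreasing on $(u,1)$. Extended by zero, it has total variation $2$. Integration by parts gives $\|(J^s_\mu-J^s_{\tilde\mu})(\cdot,u)\|^2\le4\delta_s$, and Minkowski's inequality completes the proof. ∎

### A.3 Proof of Proposition 3.2

Suppose $b=f+\lambda J^s_\mu b$ in $L^2[0,1]$. We claim that
$$\|J^s_\mu b\|_1\le4e^{2\lambda}\|f\|_1 . \tag{A.1}$$
Since the kernel $J^s_\mu$ is bounded by $1$, (A.1) gives $\sup|J^s_\mu b|\le\|b\|_1\le C\|f\|_1$. Invertibility then follows from the Fredholm alternative, together with both norm bounds.

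Regard $p$ and $w$ as column vectors, and let $q_k=w_kG^s_{\theta_k}b$. Then $J^s_\mu b=p^\top\dot q$, and on $[s,1]$,
$$\ddot q=\operatorname{diag}(\gamma_k^2)\,q-w\,(f+\lambda p^\top\dot q),\qquad q(s)=0,\quad\dot q_k(1)=-\beta_kq_k(1).$$

**Part (a): a Riccati equation that preserves signs.** Put $\kappa=\lambda p^\top w\le\lambda$. For $n\ge1$, solve forward from time $s$
$$\dot R=\operatorname{diag}(\gamma_k^2)-R^2-\lambda wp^\top R,\quad R(s)=nI;\qquad\dot\eta=-\eta^2-\kappa\eta,\quad\eta(s)=n.$$
The scalar solution satisfies $0<1/\eta(t)\le e^\lambda(1/n+t-s)$.

Let $x_{kl}=-R_{kl}$ for $k\ne l$, and $y=p^\top R-\eta p^\top$. These start at zero and satisfy
$$\begin{aligned}\dot x_{kl}&=-(R_{kk}+R_{ll})\,x_{kl}+\sum_{i\ne k,l}x_{ki}x_{il}+\lambda w_k(y_l+\eta p_l),\\ \dot y_l&=-(R_{ll}+\eta+\kappa)\,y_l+\sum_{i\ne l}y_ix_{il}+p_l\gamma_l^2 .\end{aligned}$$
The nonnegative orthant is invariant for this system, so $x,y\ge0$ while $R$ exists. It follows that $\dot R_{ll}\le\gamma_l^2$ and $p_lR_{ll}\ge\sum_{k\ne l}p_kx_{kl}$. Thus $R$ cannot blow up, and it exists on $[s,1]$.

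With $|z|_p=\sum_kp_k|z_k|$, these signs give, for every vector $z$,
$$\sum_kp_k\operatorname{sgn}(z_k)(Rz)_k\ \ge\ \sum_l(p^\top R)_l\,|z_l|\ \ge\ \eta\,|z|_p . \tag{A.2}$$

**Part (b): the estimate.** The vector $r=\dot q-Rq$ solves $\dot r=-(R+\lambda wp^\top)r-wf$. By (A.2), $\frac d{dt}|r|_p\le(\lambda-\eta)|r|_p+|f|$ almost everywhere. Hence
$$|r(t)|_p\le e^\lambda\Big(\|f\|_1+|\dot q(s)|_p\,e^{-\int_s^t\eta}\Big).$$
The terminal condition reads $(R(1)+\operatorname{diag}(\beta_k))\,q(1)=-r(1)$, so (A.2) gives $|q(1)|_p\le2e^\lambda|r(1)|_p$.

Applying (A.2) to $\dot q=Rq+r$ gives
$$\int_s^1\sum_l(p^\top R)_l\,|q_l|\,dt\le|q(1)|_p+\int_s^1|r|_p\,dt.$$
Therefore
$$\|p^\top\dot q\|_1\le2e^\lambda|r(1)|_p+2\int_s^1|r|_p\,dt .$$
As $n\to\infty$, $\int_s^t\eta\to\infty$ for every $t>s$. Dominated convergence yields (A.1).

**Part (c): the stochastic equation.** We have $G^s_\theta=\int_s^1k_r\,dr$, where
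$$k_r(t,u)=\mathbf 1_{r\le\min(t,u)}\,\frac{v(1-t)\,v(1-u)}{v(1-r)^2}.$$
The sum defining $[G_\theta]$ equals $\int_0^1k_r\otimes\mathbb E_{r'}\,dr$, where $r'$ is the last partition point not exceeding $r$. For a fixed square-integrable $X$, the map $r\mapsto\mathbb E_rX$ is $L^2$-continuous outside a countable set. Hence $[G_\theta]=\int_0^1k_r\otimes\mathbb E_r\,dr$, and (3.1) reads $q=q_0g_\theta+w[G_\theta]b$.

The equilibrium condition is therefore
$$\bar\nu=\dot Y_\mu+[J_\mu](\widehat A+\lambda\bar\nu).$$
The operator $I-\lambda[J_\mu]$ has inverse $[(I-\lambda J_\mu)^{-1}]$, so (3.3) is the unique solution. It is adapted because the range of $[J_\mu]$ consists of time derivatives of adapted processes. ∎

### A.4 Proof of Proposition 3.3

The resolvent identity gives
$$Z^s_\mu-Z^s_{\tilde\mu}=(I-\lambda J^s_\mu)^{-1}(J^s_\mu-J^s_{\tilde\mu})(I-\lambda J^s_{\tilde\mu})^{-1}.$$
By Proposition 3.2 and Lemma A.1(c), this operator has norm at most $C\delta_s^{1/2}$ from $L^1$ to $L^2$. With $Y=Y_\mu-Y_{\tilde\mu}$,
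$$\bar\nu^\mu-\bar\nu^{\tilde\mu}-\dot Y=[Z_\mu-Z_{\tilde\mu}]\widehat A+\lambda(Z^0_\mu-Z^0_{\tilde\mu})\dot Y_\mu+\lambda Z^0_{\tilde\mu}\dot Y .$$
The three terms have norms at most $C\delta^{1/2}\|A\|$, $C\delta^{1/2}$ and $C\|Y\|_*$, the last by Lemma A.1(b). Integrating in time gives the result. ∎

## Appendix B. Proofs for Section 4 – The Upper Bound

We use the following consequence of [15, Theorems 8.2 and 15.2].

> **Chebyshev interpolation.** Let $f$ be holomorphic and bounded by $B$ on the disc of radius $|I|$ about the midpoint of an interval $I$. Its degree-$n$ interpolant at the Chebyshev points of $I$ has error at most $4B2^{-n}$ on $I$. At each point of $I$, the absolute values of the interpolation weights sum to $O(\log n)$.

For $I=[h,2h]$, this disc lies in the sector $|\arg z|\le\pi/4$.

**Lemma B.1.** *For large $n$, there is a linear space $V$ of functions of $(\gamma,\beta)$ with $\dim V\le Cd(n)$ that approximates each of the following to within $Cn^22^{-n}$, uniformly over the urgencies of the regime:*

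- *$g_\theta(t)$, for each $t\ge n2^{-n}$;*
- *$G^s_\theta(t,u)$, for each $t,u$, and for each $s$ in the latent regimes or $s=0$ in the deterministic ones.*

*Proof.* By symmetry take $t\le u$. Write $\ell=1-s$, $t-s=\ell x$ and $1-u=\ell y$, so that
$$G=\operatorname{sh}(\ell x)\,v(\ell y)/v(\ell),\qquad x,y\ge0,\quad x+y\le1. \tag{B.1}$$
Let $\gamma_\ell$ be the power of two with $\sqrt n\le\gamma_\ell\ell<2\sqrt n$.

**Part (a): slow types, $\gamma<\gamma_\ell$.** As a power series in $\gamma$, the numerator of (B.1) has nonnegative coefficients, dominated by those of $(1+\beta\ell)\cosh\gamma\ell$. The same holds for the numerator of $g_\theta$, with $\ell=1$. Also $v(\ell)\ge1+\beta\ell$.

Dropping the powers $\gamma^{2j}$ with $j\ge2n/\log n$ therefore costs at most
$$\sum_{j\ge2n/\log n}\frac{(2\sqrt n)^{2j}}{(2j)!}\le\sum_{j\ge2n/\log n}n^{-j/2}\le2e^{-n}.$$
What remains lies in the space $V_\ell$ spanned by $\mathbf 1_{\gamma<\gamma_\ell}\,\gamma^{2j}\beta^i/v(\ell)$ with $j<2n/\log n$ and $i\in\{0,1\}$. Its dimension is $O(n/\log n)$.

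In the bounded regimes all types are slow once $\sqrt n>\bar\gamma$. So $V_1$ settles the bounded deterministic regime.

**Part (b): fast types, $\gamma\ge\gamma_\ell$.** Put $\rho=(\gamma-\beta)/(\gamma+\beta)\in[-1,1]$. Then
$$G=\frac{e^{-\gamma\ell(1-x-y)}(1-e^{-2\gamma\ell x})(1+\rho e^{-2\gamma\ell y})}{2\gamma\,(1+\rho e^{-2\gamma\ell})},\qquad g_\theta(t)=\frac{e^{-\gamma t}(1+\rho e^{-2\gamma(1-t)})}{1+\rho e^{-2\gamma}} .$$
For $\gamma\ge2^n$, both are $O(2^{-n})$ by Lemma A.1(a).

Let $\mathcal P$ consist of the functions of $\gamma$ that vanish outside $[1,2^n)$ and are polynomials of degree at most $n$ on each $[2^i,2^{i+1})$. It has dimension $n(n+1)$ and is stable under multiplication by $\mathbf 1_{\gamma\ge\gamma_\ell}$. By Chebyshev interpolation, it approximates $e^{-\tau\gamma}$ and $\gamma^{-1}e^{-\tau\gamma}$ on $[1,2^n)$ to within $C2^{-n}$, for every $\tau\ge0$. Thus
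$$V_1+(\mathcal P+\rho\mathcal P)/(1+\rho e^{-2\gamma})$$
settles the unrestricted deterministic regime.

For general $\ell$, keep $\lceil\sqrt n\rceil$ terms of the geometric series for $1/(1+\rho e^{-2\gamma\ell})$. The error is $O(e^{-2n})$. The fast part of $G$ is then within $C\sqrt n\,2^{-n}$ of
$$V_{\rm fast}=\sum_{k\le\sqrt n+1}\rho^k\,\mathcal P.$$
This space has dimension $O(n^{5/2})$ and does not depend on $\ell$.

**Part (c): interpolation in $\ell$.** Fix $x,y$ and let $|\arg\ell|\le\pi/4$. The formula $\operatorname{sh}(z)=z\int_0^1\cosh(\gamma rz)\,dr$ gives
$$|\operatorname{sh}(\ell x)|\le\sqrt2\operatorname{sh}(x\operatorname{Re}\ell),\qquad|v(\ell y)|\le\sqrt2\,v(y\operatorname{Re}\ell).$$
We also have $|v(\ell)|\ge\frac38v(\operatorname{Re}\ell)$. Indeed, for $\gamma>0$, $v(\ell)$ is a positive multiple of $e^{\gamma\ell}(1+\rho e^{-2\gamma\ell})$. If $\rho\le0$, the bound follows from the triangle inequality. If $\rho>0$, then $|1+\rho e^{-2\gamma\ell}|\ge\frac34$, because either $|\operatorname{Im}2\gamma\ell|\le\pi/2$ or $\operatorname{Re}2\gamma\ell>\pi/2$. The case $\gamma=0$ follows by continuity.

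Hence (B.1) is holomorphic in the sector and bounded by $6\operatorname{Re}\ell$, uniformly in the type. Interpolate it on each $[2^{-i},2^{1-i}]$ for $1\le i\le n$. For $\ell<2^{-n}$, use $G\le\ell$. This requires $O(n^2)$ nodes, and the weights do not depend on the type. The sum of $V_{\rm fast}$, $V_1$ and the spaces $V_\ell$ at the nodes has dimension $O(n^3/\log n)$. It settles the unrestricted latent regime.

With bounded urgencies, $|v(\ell)-1|\le e^{\bar\gamma|\ell|}-1$. So (B.1) is also holomorphic and bounded on a fixed disc about $0$. A bounded number of intervals now covers $[0,1]$, which gives $O(n)$ nodes and dimension $O(n^2/\log n)$. ∎

**Proof of Theorem 4.1.** Add the constants to $V$. By Carathéodory's theorem, some probability measure $\tilde\mu$ on at most $2\dim V+1$ atoms of $\mu$ matches $\int wf\,d\mu$ and $\int mf\,d\mu$ for all $f\in V$. Lemma B.1, together with $|Y_\mu-Y_{\tilde\mu}|\le2$ on $[0,n2^{-n}]$, gives
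$$\delta^{1/2}+\|Y_\mu-Y_{\tilde\mu}\|_*\le Cn2^{-n/2}. \tag{B.2}$$
Take $n=\lceil4L\rceil$ and apply Proposition 3.3. ∎

## Appendix C. Proofs for Section 4 – The Lower Bound

For a family $X=(X^s)$ of deterministic functions, define the Hilbert norm $\|X\|_\circ$ as $\|X^0\|_*$ in the deterministic regimes and as $(\int_0^1\|X^s\|_*^2\,ds)^{1/2}$ in the latent ones. With $\mathbf 1$ the constant function, let
$$b^s_\mu=(I-\lambda J^s_\mu)^{-1}\mathbf 1,\qquad Q^s_\mu=G^s_\mu b^s_\mu .$$
Since $b^s_\mu=\mathbf 1+\lambda\dot Q^s_\mu$, the difference $\Xi=Q_\mu-Q_{\tilde\mu}$ satisfies
$$\Xi^s-\lambda G^s_\mu\dot\Xi^s=(G^s_\mu-G^s_{\tilde\mu})\,b^s_{\tilde\mu}. \tag{C.1}$$

In the latent test market, $\widehat A_t=(F_t-S_0)/(1+t)$ is a martingale with quadratic variation $\int_0^t(1+s)^{-2}ds$. Formula (3.1) does not distinguish it from the process $\widehat A_1\mathbf 1$. So (3.3) gives
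$$S^\mu_t-F_t=\lambda\int_0^tQ^s_\mu(t)\,d\widehat A_s+\text{a deterministic term},$$
where the deterministic term vanishes if all $m_k=0$. In the deterministic test market with all $m_k=0$, we have $S^\mu-F=\lambda Q^0_\mu$. In both cases, crowds with zero mean inventories satisfy
$$\tfrac\lambda2\|Q_\mu-Q_{\tilde\mu}\|_\circ\le\|S^\mu-S^{\tilde\mu}\|_*\le\lambda\|Q_\mu-Q_{\tilde\mu}\|_\circ . \tag{C.2}$$

### C.1 A Classical Estimate for Analytic Functions

**Lemma C.1.** *Let $\mathcal O\subset\mathbb C$ be bounded, open and convex. Let $I\subset\mathcal O$ be a compact real interval of positive length, and let $E\subset\mathcal O$ be compact. There is $C'=C'(\mathcal O,I,E)$ such that every holomorphic $f$ on $\mathcal O$ with $|f|\le1$ satisfies*
$$\frac1{|I|}\int_I\log\frac1{|f|}\le C'\log\frac1{|f(z)|},\qquad z\in E.$$

*Proof.* Assume $f\not\equiv0$ and map $\mathcal O$ conformally onto the unit disc. Factor $f$ into a Blaschke product and a zero-free function of modulus at most $1$ [13, Theorem 17.9]. Harnack's inequality handles the zero-free part.

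A Blaschke factor with zero $a$ satisfies
$$1-|B_a(\zeta)|^2=\frac{(1-|a|^2)(1-|\zeta|^2)}{|1-\bar a\zeta|^2}.$$
So $\log(1/|B_a|)$ is at least a constant times $1-|a|$ on the image of $E$. Its average over $I$ is at most a constant times $1-|a|$. For $|a|$ near $1$ this follows from the same identity, and otherwise from the uniform integrability of logarithmic singularities. Sum over the factors. ∎

### C.2 Types with Independent Responses

**Lemma C.2.** *For each regime and all large $n$, there are $D$ allowed pairs of positive urgencies, with $c\,d(n)\le D\le d(n)$, whose kernels $G_i$ satisfy*
$$\Big\|\sum_ic_iG_i\mathbf 1\Big\|_\circ\ge e^{-Cn}\sum_i|c_i|\qquad\text{for all real }c_1,\dots,c_D .$$

*Proof.* Let $n_1=\lfloor n/\log n\rfloor$, so that $n^{O(n_1)}=e^{O(n)}$. We take all pairs from the following grids, with $\beta=\gamma(1-\rho)/(1+\rho)$.

| Regime | values of $\gamma$ | values of $\rho$ |
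|---|---|---|
| bounded, deterministic | $n_1$ values, with $\gamma^2$ equally spaced in $[\bar\gamma^2/4,\bar\gamma^2]$ | $0$ |
| bounded, latent | as above | $h/(2n)$, $0\le h<n$ |
| unrestricted, deterministic | $n^2e^{i/n}$, $0\le i<n^2$ | $0$ |
| unrestricted, latent | as above | $h/n^4$, $0\le h<n_1$ |

Put $z^s=\sum_ic_iG^s_i\mathbf 1$ and $e_i=c_i(1+\rho_i)/\gamma_i^2$. It suffices to prove $\|z\|_\circ\ge e^{-Cn}$ when $\sum_i|e_i|=1$. When we need to separate the two grid indices, we write $e_{ih}$ for the coefficient of $(\gamma_i,\rho_h)$.

**Part (a): reduction to moments.** For one type, with $\ell=1-s$ and $x=\gamma\ell/2$,
$$G^s_\theta\mathbf 1(t)=\gamma^{-2}\big(1-k_1e^{-\gamma(t-s)}-k_2e^{-\gamma(1-t)}\big),\qquad t\ge s.$$
The boundary conditions are $k_1+e^{-2x}k_2=1$ and $k_2=\frac{1-\rho}2+\rho e^{-2x}k_1$. They give
$$k_1-k_2=\frac{(1+\rho)(1-e^{-2x})}{2(1+\rho e^{-4x})}.$$
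With $t_\xi=s+\ell(1+\xi)/2$ and $x_i=\gamma_i\ell/2$, it follows that
$$\Phi(\ell,\xi):=z^s(t_\xi)-z^s(t_{-\xi})=\sum_ie_iH_{\rho_i}(x_i)\sinh(x_i\xi),\qquad H_\rho(x)=\frac{e^{-x}-e^{-3x}}{1+\rho e^{-4x}} .$$
The odd derivatives at $\xi=0$ are
$$M_j(\ell)=\partial_\xi^{2j+1}\Phi(\ell,0)=\sum_ie_i\,x_i^{2j+1}H_{\rho_i}(x_i).$$

As a function of complex $\xi$, $\Phi$ is bounded by $1$ on the unit disc, and $\int_{-1}^{1}\Phi^2d\xi\le8\|z^s\|^2/\ell$. Lemma C.1 with $I=[-\frac12,\frac12]$ and Jensen's inequality give an absolute $\alpha\in(0,\frac13]$ such that $|\Phi|^2\le(8\|z^s\|^2/\ell)^\alpha$ for $|\xi|\le\frac12$. By Cauchy's estimate,
$$|M_j(\ell)|^2\le e^{Cn}\big(\|z^s\|^2/\ell\big)^\alpha\qquad\text{for }j\le8n_1+1.$$
In the latent regimes, Hölder's inequality then gives $\int_0^1M_j^2\,d\ell\le e^{Cn}\|z\|_\circ^{2\alpha}$.

It therefore suffices to find $j\le8n_1+1$ with $\int_0^1M_j^2\,d\ell\ge e^{-Cn}$ in a latent regime, or with $|M_j(1)|\ge e^{-Cn}$ in a deterministic one.

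**Part (b): the bounded regimes.** For $\ell\in[\frac12,1]$, the $n_1$ values $x_i^2$ are bounded and separated by $c/n_1$. Their Lagrange polynomials have coefficients bounded by $(Cn_1)^{n_1}\le e^{Cn}$. Since $x_i(e^{-x_i}-e^{-3x_i})\ge c$, for each $i$ we obtain
$$\Big|\sum_h\frac{e_{ih}}{1+\rho_he^{-2\gamma_i\ell}}\Big|\le e^{Cn}\max_{j<n_1}|M_j(\ell)|. \tag{C.3}$$
Taking $\ell=1$ settles the deterministic case.

In the latent case, put $\zeta=e^{2\gamma_i\ell}$ and write
$$\sum_h\frac{e_{ih}}{\zeta+\rho_h}=\frac{P(\zeta)}{\prod_h(\zeta+\rho_h)},\qquad\deg P<n.$$
As $\ell$ runs over $[\frac12,1]$, $\zeta$ covers an interval of length at least $c$ inside $[1,C]$. Expanding in Legendre polynomials shows that $\sup_{[-1,0]}|P|$ is at most $C^n$ times the $L^2$ norm of $P$ on that interval. Also
$$|P(-\rho_h)|=|e_{ih}|\,\frac{h!\,(n-1-h)!}{(2n)^{n-1}}\ge C^{-n}|e_{ih}| .$$
With (C.3), this gives $e_{ih}^2\le e^{Cn}\sum_{j<n_1}\int_{1/2}^1M_j^2\,d\ell$ for all $i,h$, as required.

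**Part (c): the unrestricted deterministic regime.** Let $\sigma=\frac12+\mathrm i\omega$. The Mellin transform $\tilde f(\omega)=\int_0^\infty f(t)\,t^{\sigma-1}dt$ satisfies $\int_{\mathbb R}|\tilde f|^2=2\pi\int_0^\infty|f|^2$. We use two further facts:
$$|\Gamma(\sigma)|^2=\frac\pi{\cosh\pi\omega}\ge e^{-Cn}\ \text{ for }|\omega|\le\pi n,\qquad\int_{-\pi n}^{\pi n}\Big|\sum_iu_i\gamma_i^{-\sigma}\Big|^2d\omega=2\pi n\sum_i\frac{u_i^2}{\gamma_i}. \tag{C.4}$$
The second holds for all real $u_i$, by orthogonality of the functions $\gamma_i^{-\mathrm i\omega}$.

Let $f(t)=\sum_ie_ie^{-\gamma_it}$. Its transform is $\Gamma(\sigma)\sum_ie_i\gamma_i^{-\sigma}$, so $\int_0^\infty f^2\ge e^{-Cn}$. Since $\gamma_i\ge n^2$, the range $t\ge\frac12$ contributes $O(e^{-n^2})$. For $t\le\frac12$, we have $\Phi(1,1-2t)=\frac12f(t)+O(e^{-n^2/2})$. Hence $\|z^0\|\ge e^{-Cn}$.

**Part (d): the unrestricted latent regime.** Fix $|\omega|\le\pi n$ and define
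$$E_h=\sum_ie_{ih}(\gamma_i/2)^{-\sigma},\qquad|E|=\sum_h|E_h|,\qquad f_k=\sum_hE_h(-\rho_h)^k,\qquad y_l=(2l+1)^{-2}.$$
The expansion $H_\rho(x)=\sum_{l\ge0}(-1)^l(-\rho)^{\lfloor l/2\rfloor}e^{-(2l+1)x}$ gives the Mellin transform of $M_j$ over $\ell\in(0,\infty)$:
$$\frac{\widetilde M_j(\omega)}{\Gamma(2j+1+\sigma)}=\sum_{l\ge0}(-1)^lf_{\lfloor l/2\rfloor}\,(2l+1)^{-1-\sigma}\,y_l^{\,j}. \tag{C.5}$$
We will form a combination of these identities in which one term dominates. We may assume $|E|>0$.

*Choosing the term.* Since $\rho_h\le n^{-3}$, we have $n^{2k}|f_k|\le n^{-k}|E|$. Let $k_*$ attain $B=\max_kn^{2k}|f_k|$. Lagrange interpolation at the points $-\rho_h$ gives
$$|E_h|\le B\prod_{h'\ne h}\frac{n^{-2}+\rho_{h'}}{|\rho_{h'}-\rho_h|}\le B\,(2n^2)^{n_1-1}.$$
So $|E|\le n^{4n_1}B$. Together with $B\le n^{-k_*}|E|$, this yields
$$k_*\le4n_1,\qquad|f_{k_*}|\ge n^{-12n_1}|E|,\qquad|f_{k_*+r}|\le n^{-2r}|f_{k_*}|\quad(r\ge0).$$

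*Removing the earlier terms.* Put $l_*=2k_*+1\le8n_1+1$ and $P(y)=\prod_{i<l_*}(y-y_i)$. Combine (C.5) for $j\le l_*$ using the coefficients of $P$, whose absolute values sum to at most $2^{l_*}$. This replaces $y_l^{\,j}$ by $P(y_l)$, which vanishes for $l<l_*$.

*Bounding the later terms.* For $l=l_*+r$ with $r\ge1$,
$$\Big|\frac{P(y_l)}{P(y_{l_*})}\Big|=\prod_{i<l_*}\frac{(l-i)(l+i+1)(2l_*+1)^2}{(l_*-i)(l_*+i+1)(2l+1)^2}\le\binom l{l_*}\le(l_*+1)^r .$$
Also $\lfloor l/2\rfloor=k_*+\lceil r/2\rceil$, so $|f_{\lfloor l/2\rfloor}|\le n^{-r}|f_{k_*}|$. Relative to the term $l=l_*$, the later terms therefore total at most
$$\sum_{r\ge1}\Big(\frac{8n_1+2}n\Big)^r\le\frac12$$
for large $n$.

Finally, $|P(y_{l_*})|\ge(2l_*+1)^{-4l_*}\ge e^{-Cn}$ and $|\Gamma(2j+1+\sigma)|\ge\frac12|\Gamma(\sigma)|$. We conclude that
$$\max_{j\le8n_1+1}|\widetilde M_j(\omega)|\ge e^{-Cn}|E|.$$
Squaring, integrating over $|\omega|\le\pi n$ and using (C.4) gives $\sum_{j\le8n_1+1}\int_0^\infty M_j^2\,d\ell\ge e^{-Cn}$. The range $\ell\ge1$ is negligible, since
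$$|M_j(\ell)|\le(2j+1)!\,2^{2j+1}e^{-n^2\ell/4}\le e^{Cn-n^2\ell/4}.$$
Part (a) now applies. ∎

### C.3 Counting Small Crowds

**Lemma C.3.** *In either test market, the prices of all crowds with at most $K$ types are covered by $(K/\epsilon)^{CK}$ balls of radius $\epsilon$.*

*Proof.* Differentiating the boundary value problems gives
$$\partial_{\gamma^2}G^s_\theta=-G^s_\theta G^s_\theta,\qquad\partial_\beta G^s_\theta(t,u)=-G^s_\theta(t,1)\,G^s_\theta(1,u),$$
$$\partial_{\gamma^2}g_\theta=-G^0_\theta g_\theta,\qquad\partial_\beta g_\theta(t)=-G^0_\theta(t,1)\,g_\theta(1),$$
where the products on the left are operator products. The $\gamma^2$-derivatives are bounded by $1$. The $\beta$-derivatives are bounded by $\min(1,\beta^{-2})$, since $G^s_\theta(t,1)$ and $g_\theta(1)$ are at most $\min(1,1/\beta)$.

Let $\eta>0$ be small. If $\gamma>\eta^{-2}$, then $G^s_\theta$ and $\|g_\theta\|_*$ are $O(\eta)$, and we treat these urgencies as one cell. Cut the remaining range of $\gamma^2$, and the range $\beta\le1/\eta$, into intervals of length $\eta$, keeping $\beta>1/\eta$ as one interval. This gives $O(\eta^{-7})$ cells. On each, $G^s_\theta$ varies by $O(\eta)$ uniformly, and $g_\theta$ varies by $O(\eta)$ in $\|\cdot\|_*$.

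For each type of a crowd, record its cell, and record $p_kw_k$ and $p_km_k$ to precision $\eta/K$. There are at most $(K/\eta)^{CK}$ records. Crowds with the same record have $\delta+\|Y_\mu-Y_{\tilde\mu}\|_*\le C\eta$. Take $\eta=c\epsilon^2$ and apply Proposition 3.3. ∎

### C.4 Proofs of Theorem 4.2 and Corollary 4.3

Take the pairs of Lemma C.2, with $n$ to be chosen. The random crowd is determined by $\mathbf c=wp\in\mathbb R^D$, whose density is at most $2^DD!\le e^{nD}$ for large $n$. Let $\Delta(\mathbf c)$ be the Gram determinant, for $\|\cdot\|_\circ$, of the $D$ families $(G^s_ib^s_{\mathbf c})_s$.

**Part (a): the determinant is usually not small.** Fix $p$. By Proposition 3.2 and a Neumann series, $w\mapsto b^s_{wp}$ extends holomorphically to a convex complex neighbourhood of $[0,1]$ that depends only on $\lambda$. It is bounded there by $C$ in $L^2$.

Extending the inner product bilinearly, $w\mapsto\Delta(wp)$ is holomorphic and bounded by $D!\,C^D\le e^{nD}$. At $w=0$ we have $b^s=\mathbf 1$, so Lemma C.2 gives $\Delta(0)\ge e^{-CnD}$.

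Apply Lemma C.1 to $e^{-nD}\Delta(wp)$, with $I=[\frac12,1]$ and $E=\{0\}$. It gives $\mathbb E\log(e^{nD}/\Delta(\mathbf c))\le CnD$. By Markov's inequality, there is $C_1$ such that $\Delta(\mathbf c)\ge e^{-C_1nD}$ with probability at least $19/20$. Call such $\mathbf c$ *regular*.

**Part (b): each ball has small probability.** Consider a $\|\cdot\|_*$-ball of radius $2\epsilon$ that contains $S^{\mathbf c}$ for some regular $\mathbf c$. If it also contains $S^{\mathbf c'}$, then (C.1), (C.2) and Lemma A.1(b) give
$$\Big\|\sum_i(c_i'-c_i)\,G_ib_{\mathbf c}\Big\|_\circ\le C\epsilon .$$
So $\mathbf c'$ lies in an ellipsoid of volume at most $(C\epsilon)^D\Delta(\mathbf c)^{-1/2}$. Therefore, for every ball $\mathcal B$ of radius $2\epsilon$,
$$\mathbb P\big(\mathbf c\text{ is regular and }S^{\mathbf c}\in\mathcal B\big)\le(\epsilon\,e^{C_2n})^D\le\epsilon^{D/2}, \tag{C.6}$$
where we now choose $n=\lfloor L/(2C_2)\rfloor$. With this choice, $D$ has the same order as $d(L)$.

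**Part (c): the union bound.** By Lemma C.3 and (C.6), the probability that $\mathbf c$ is regular and $S^{\mathbf c}$ is within $\epsilon$ of the price of some crowd with at most $K$ types is at most $(K/\epsilon)^{CK}\epsilon^{D/2}$. For $K\le cD$ with $c$ small, this is at most $\epsilon^{D/4}\le1/20$. Theorem 4.2 follows.

For Corollary 4.3, (C.6) gives $\mathcal N(\epsilon)\ge\frac{19}{20}\epsilon^{-D/2}$. The upper bound follows from Theorem 4.1 and Lemma C.3, both applied with $\epsilon/3$. ∎

## Appendix D. Proofs for Section 5 – The $\epsilon$-Nash Property

Let $q^i$ be the inventories generated by $\tilde\mu$. Fix an agent $j$, and put
$$X_t=\frac1N\sum_{i\ne j}\mathbb E_1[q^i_t-q^i_0]-\int_0^t\bar\nu^{\tilde\mu}_u\,du,\qquad\Lambda_t=\mathbb E_tX_1-X_t .$$
By independence of the initial inventories, the objective of agent $j$ equals (2.1) with $b=\widehat A+\lambda\bar\nu^{\tilde\mu}$, plus
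$$\lambda\,\mathbb E\int_0^1q\,dX+\frac\lambda{2N}\,\mathbb E[q_1^2-q_0^2].$$
By Lemma 3.1 and integration by parts, the gain from replacing $q^j$ by $q^j+\zeta$ is
$$\lambda\,\mathbb E\int_0^1\dot\zeta_t\Lambda_t\,dt+\frac\lambda{2N}\mathbb E\big[2q^j_1\zeta_1+\zeta_1^2\big]-a_j\|\dot\zeta\|^2-\phi_j\|\zeta\|^2-\Psi_j\mathbb E\zeta_1^2 . \tag{D.1}$$

By Proposition 3.2, $b$ is the sum of the deterministic function $\lambda\dot Y_{\tilde\mu}$, of $L^1$ norm at most $\lambda$, and a process of norm at most $C(1+\|A\|)$. In particular, $\|q^i\|_*\le C(1+\|A\|)$ for all $i$.

### D.1 Proof of Theorem 5.1, Part 1

Let $\mu$ be the empirical crowd. By (B.2) in the unrestricted latent regime, there is $\tilde\mu$ with at most $CK_N$ types and $\delta^{1/2}+\|Y_\mu-Y_{\tilde\mu}\|_*\le1/N$. We have
$$X=Y_\mu-Y_{\tilde\mu}+[G_\mu-G_{\tilde\mu}]\,b-\tfrac1N\mathbb E_1[q^j-q^j_0].$$
Lemma A.1(c), applied to both parts of $b$, gives $\|\Lambda\|\le2\|X\|_*\le C(1+\|A\|)/N$.

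Since $a_j\ge\frac12$ and $\mathbb E\zeta_1^2\le\|\dot\zeta\|^2$, for $N\ge2\lambda$ the gain (D.1) is at most
$$\frac{C(1+\|A\|)}N\,\|\dot\zeta\|-\frac14\|\dot\zeta\|^2\le\frac{C^2(1+\|A\|)^2}{N^2}.\qquad∎$$

### D.2 Proof of Theorem 5.1, Part 2

Let $\epsilon=N^{-1/8}$. Take a crowd $\mu$ with $D$ types that satisfies the conclusion of Theorem 4.2 in the unrestricted latent regime. Give agent $j=1$ the type $(1,0,1/N,0)$. Assign $N_i$ of the other agents to the $i$th type of $\mu$, with $|N_i-Np_i|\le2$.

Let $|\tilde\mu|\le cK_N$. Setting its mean inventories to zero does not change $Q_{\tilde\mu}$. So Theorem 4.2 and (C.2) give $\|\Xi\|_\circ\ge\epsilon/\lambda$, where $\Xi=Q_\mu-Q_{\tilde\mu}$.

Let $U^s=(G^s_\mu-G^s_{\tilde\mu})\,b^s_{\tilde\mu}$. By (C.1), $\dot\Xi^s=\dot U^s+\lambda Z^s_\mu\dot U^s$. Proposition 3.2 and Lemma A.1(b) then give $\|U\|_\circ\ge c\epsilon$.

The process $X_t$ is a deterministic function plus $\int_0^tX^s(t)\,d\widehat A_s$, where $X^s$ is $U^s$ with $p_i$ replaced by $N_i/N$. Since $\sup|X^s-U^s|\le CD/N$, for large $N$ we have
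$$\int_0^1\|X^s\|_*^2\,ds\ge c\epsilon^2 .$$

Each $X^s$ is $C$-Lipschitz and vanishes on $[0,s]$. The function $\psi^s=X^s(1)-X^s$ vanishes at $1$, so $|\psi^s|^3\le3\int_s^1(\psi^s)^2|\dot\psi^s|\,dt$ on $[s,1]$. Hence
$$\sup|X^s|^3\le8\sup_{[s,1]}|\psi^s|^3\le C\int_s^1(\psi^s)^2dt .$$
The random part of $\Lambda_t$ is $\int_0^t\psi^s(t)\,d\widehat A_s$. Itô's isometry and Jensen's inequality give
$$\|\Lambda\|^2\ge\frac14\int_0^1\!\!\int_s^1(\psi^s)^2\,dt\,ds\ge c\epsilon^3 .$$

Finally, choose $\dot\zeta=\lambda\Lambda$ in (D.1). Here $a_1=\frac12$, $\phi_1=0$, $\Psi_1=1/(2N)$ and $\|\Lambda\|\le C$. The gain is at least
$$\tfrac12\lambda^2\|\Lambda\|^2-C/N\ge cN^{-3/8}-C/N\ge N^{-1/2}$$
for $N\ge N_0$. ∎
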